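# Sharp Root-Error Rates in Regularized Monte-Carlo Graph Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex-regularized Monte-Carlo graph search is known to estimate its root value with expected error $O(n^{-1/2}\log^{H/2}n)$ after $n$ simulations at a fixed horizon $H$. Whether the logarithmic factors are necessary was left open. For regularly varying exploration schedules and a class of sparse regularizers, we find the worst-case error up to constants, provided the reward range is sufficiently wide. Under the default logarithmic schedule, the max backup attains the known bound, whereas Tsallis-entropy search (TENTS) has error $\Theta(n^{-1/2})$. TENTS keeps this rate when exploration at visit $k$ decays as $k^{-\theta}$ with $\theta\le1/2$. For $1/2<\theta<1$, its worst-case error is $\Theta(n^{-(2-2\theta)^H/2})$. On any fixed instance, the default schedule gives $O(\sqrt{\log n/n})$ for every bounded convex regularizer and every horizon. Finally, we consider the unregularized value under the default schedule with $H\ge3$. The infimum of the worst-case logarithmic exponents, over uniformly bounded regularizers tuned to the budget, is exactly $H/2-1$. The worst-case lower bounds allow any effective-resistance bonus with fixed coefficients.

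## 1 INTRODUCTION

Regularized Monte-Carlo search samples actions from a regularized policy mixed with a decreasing amount of uniform exploration (Xiao et al., 2019; Dam et al., 2021). GS-E3W-ER (Anonymous, 2026) extends this method to graphs with shared nodes, historical backups, and an effective-resistance (ER) bonus. Its expected root error is $O(n^{-1/2}\log^{H/2}n)$ for every bounded convex regularizer. That paper removes the logarithms for maximum entropy (MENTS) and fixed-reference relative entropy, whose policies have full support. It retains them for sparse policies such as TENTS and leaves their optimality open.

We ask: *how much accuracy is lost when the regularized policy can drop an action?* A dropped action is sampled only through uniform exploration, and this shortage compounds with depth. However, a small error in such an action may barely affect the node value. We show that one recursion combining these two effects determines the worst-case error.

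1. **The worst-case rate.** Theorem 1 gives matching bounds for regularly varying schedules and regularizers with an entry profile (Definition 1), when the reward range is sufficiently wide. It shows that the known logarithmic exponents are optimal for bounds uniform over instances, and it removes the logarithms from the expected error of TENTS. It also gives the exact amount of exploration needed for the rate $n^{-1/2}$.
2. **Depth-independent rates on a fixed instance.** When constants may depend on the instance, Theorem 2 lowers the exponent $H/2$ to $1/2$ for every bounded convex regularizer. Averaging over budgets removes the remaining logarithm. Examples show that neither bound can be improved in general.
3. **The limit of tuning the regularizer.** For the unregularized value, with the default schedule and $H\ge3$, Theorem 3 shows that no uniformly bounded family of regularizers improves on the exponent $H/2-1$. A mixture of temperatures approaches this exponent. MENTS and TENTS cannot go below $H/2$ at any temperature.

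The algorithm and the depth-induction framework come from Anonymous (2026). Our hard instances adapt the chain of Coquelin & Munos (2007). The main new steps are a node-transfer bound that weights errors by policy probabilities, and a proof that overestimation does not compound with depth.

## 2 REGULARIZED SEARCH AND HISTORICAL BACKUPS

**Instances.** An instance is a finite layered graph of state–depth nodes, with horizon $H\ge1$ and discount $\gamma\in(0,1]$. An internal node $v$ has $1\le K_v\le K$ actions, where $K\ge2$, and each action has at most $M$ successors. Every query returns a fresh reward–successor pair with reward in $[0,R_{\max}]$, where $R_{\max}\ge1$. Given the past, observations at a terminal node $w$ have mean $V_0(w)\in[0,V_{\max}]$ and sub-Gaussian variance proxy $\sigma_0^2$. Let $\mathfrak M$ be the class of instances with these parameters. No action gaps are assumed.

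**Regularizers.** We absorb the temperature into a convex regularizer $\Omega_v$ with $|\Omega_v|\le\Omega_{\max}$. Put
$$F_v(z)=\max_\pi\{\langle\pi,z\rangle-\Omega_v(\pi)\},$$
where $\pi$ ranges over probability vectors. We assume the maximum is attained and let $P_v(z)$ be a fixed measurable maximizer. The map $F_v$ is convex and monotone, its subgradients are probability vectors, and $P_v(z)\in\partial F_v(z)$.

The targets are $V^*_\Omega=V_0$ at terminal nodes and
$$Q^*_\Omega(v,a)=\mathbb E[R+\gamma V^*_\Omega(w)\mid v,a],\qquad V^*_\Omega(v)=F_v(Q^*_\Omega(v,\cdot)).$$
Setting $\Omega=0$ gives the max backup and the unregularized targets $Q^*,V^*$. In statements that range over $\mathfrak M$, the regularizer depends only on $K_v$ and vanishes when $K_v=1$.

**Estimates.** Each simulation reaches depth $H$ and updates its path in reverse order. A terminal node stores its pooled sample mean, projected onto $[0,V_{\max}]$. Suppose the $i$-th selection of $(v,a)$ returns $(R_i,w_i)$ and produces visit number $t_i$ of $w_i$. Then
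$$\widehat Q_{v,a,m}=\frac1m\sum_{i=1}^m\big(R_i+\gamma\widehat V_{w_i,t_i}\big),\qquad \widehat V_{v,k}=F_v(\widehat{\mathbf Q}_{v,k}).\tag{1}$$
Here $\widehat{\mathbf Q}_{v,k}=(\widehat Q_{v,a,T_{v,a}(k)})_a$, and $T_{v,a}(k)$ counts selections of $a$ in the first $k$ visits. Untried actions hold fixed bounded values. We omit the node index at the root.

**Selection.** The first $K_v$ visits try each action once. Visit $k>K_v$ samples from
$$\pi_{v,k}=(1-\lambda_{v,k})P_v(\widehat{\mathbf Q}_{v,k-1}+B_v)+\lambda_{v,k}\,\mathrm{Unif},\qquad \lambda_{v,k}=\min\{1,K_v\eta_k\}.\tag{2}$$
The bonus $B_v$ is any function of the observed history satisfying $0\le B_{v,a}\le c_+/T_{v,a}$ for a fixed $c_+$. This includes the ER bonus (Anonymous, 2026, Proposition 1).

Write $\ell(k)=\log(2+k)$. The *default schedule* of GS-E3W-ER is $\eta_k=\min\{1,\epsilon_\lambda/\ell(k)\}$, with $\epsilon_\lambda>0$ fixed.

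## 3 EXPLORATION MASS AND ENTRY PROFILES

Define the *exploration mass* by $g(0)=0$ and $g(n)=1+\sum_{k=2}^n\eta_k$, interpolated linearly. Recall that a positive function $u$ is regularly varying with index $\beta$ if $u(bt)/u(t)\to b^\beta$ for every $b>0$.

**Assumption 1 (Schedule).** *The sequence $\eta_k\in(0,1]$ is nonincreasing, and $g$ is regularly varying at infinity with index $\beta\in(0,1]$.*

We assume this throughout. In particular, $g$ is concave. The default schedule has $g(n)\sim\epsilon_\lambda n/\log n$.

The next definition measures how quickly a dropped action gains influence as its score rises. At a two-action node, write $F(z_1,z_2)=z_2+\phi(z_1-z_2)$. The slope of the convex function $\phi$ is the regularized probability of action 1.

**Definition 1 (Entry profile).** Let $\omega:(0,\infty)\to(0,1]$ be nondecreasing, equal to one on $[1,\infty)$, and regularly varying at zero with index $q-1\ge0$. A regularizer has *entry profile* $\Phi(t)=t\,\omega(t)$ if the following hold for some $A\ge1$.

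- **(P1)** If $\|z-z'\|_\infty\le t$, $\pi\in\partial F_v(z)$, and $\pi'\in\partial F_v(z')$, then $\pi'_a\le A(\pi_a+\omega(t))$ for every $a$.
- **(P2)** There is a threshold $s_*$ such that $\phi$ is constant on $(-\infty,s_*]$ and $f(t):=\phi(s_*+t)-\phi(s_*)\ge\Phi(t)/A$ for $0<t\le1$.

Every regularizer satisfies (P1) with $\omega\equiv1$.

**Proposition 1 (Examples).** *The max backup has profile $\Phi(t)=t$. For $1<\alpha\le2$ and $\tau>0$, the Tsallis regularizer*
$$\Omega(\pi)=\frac{\tau}{\alpha(\alpha-1)}\Big(\sum_a\pi_a^\alpha-1\Big)$$
*has profile $t^{\alpha/(\alpha-1)}$ on $(0,1]$. TENTS is the case $\alpha=2$. For each $\sigma>0$, some strictly convex regularizer has profile $t/\log^\sigma(e/t)$ on $(0,1]$.*

Our rates combine the two functions. With $\circ j$ denoting $j$-fold composition, put
$$r_d(n)=\max_{0\le j\le d}\Phi^{\circ j}\big(g^{\circ j}(n)^{-1/2}\big).\tag{3}$$
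Equivalently, $r_0(n)=n^{-1/2}$ and $r_d(n)=\max\{r_0(n),\Phi(r_{d-1}(g(n)))\}$. The $j$-th term describes a reward hidden behind $j$ dropped actions. That reward is sampled about $g^{\circ j}(n)$ times, and its error passes through $\Phi$ once per level.

## 4 CONSTRUCTIONS

### 4.1 LADDERS

A *ladder* with $1\le J\le H$ rungs is a tree with two-action nodes $v_0,\dots,v_{J-1}$ and root $v_0$. For $h<J-1$, action 1 leads from $v_h$ to $v_{h+1}$. Every other action at these nodes leads to its own single-action path, with zero rewards and exact terminal value zero. Rewards are deterministic, except that action 1 at $v_{J-1}$ also pays a Bernoulli variable $\xi$. The ladder is *fair* if $\mathbb E\xi=1/2$.

We specify a fair ladder by its score differences
$$s_h=Q^*_\Omega(v_h,1)-Q^*_\Omega(v_h,2).$$
To realize them, work upward, giving one action deterministic reward zero and the other the required nonnegative reward. When all $|s_h|\le|s_*|+2$, the rewards are bounded by a constant $R_0$ depending only on $H$ and the regularizer.

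### 4.2 A MIXTURE OF TEMPERATURES

Fix a budget $n$ and a scale $\varepsilon>0$. For $0\le j\le\lceil\log_2\ell(n)\rceil$, let $\tau_j=2^j\varepsilon$, and choose weights $p_j\propto2^{-j}$ summing to one. Define
$$F(z)=\sum_jp_j\,\tau_j\log\sum_ae^{z_a/\tau_j}.\tag{4}$$
Then $0\le F(z)-\max_az_a\le b$, where $b=O(\varepsilon\log\ell(n))$. The convex conjugate of $F$ is therefore finite exactly on the simplex, with values in $[-b,0]$. This conjugate is an allowed regularizer, and its policy $\nabla F$ is a mixture of softmax policies.

## 5 SHARP CONVERGENCE RATES

### 5.1 WORST-CASE VALUE ESTIMATION

**Theorem 1 (Worst-case root error).** *Suppose the regularizer has entry profile $\Phi$ and $R_{\max}\ge R_0$. There are $c,C>0$ such that, for all sufficiently large $n$,*
$$c\,r_H(n)\le\sup_{\mathfrak M}\mathbb E|\widehat V_n-V^*_\Omega|\le\sup_{\mathfrak M}\mathbb E\sup_{t\ge n}|\widehat V_t-V^*_\Omega|\le C\,r_H(n).\tag{5}$$
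*The upper bound needs only (P1). The lower bound uses trees with at most two actions per node, and it holds for every estimator computed from the first $n$ simulations.*

The hard instance depends on $n$. Since the lower bound applies to every estimator, reprocessing the collected samples cannot improve the rate. Neither can any fixed choice of ER coefficients. Substituting Proposition 1 into (3) gives the following cases.

**Corollary 1 (Logarithmic factors).** *Under the default schedule and with $R_{\max}\ge R_0$, the worst-case errors have these orders.*

| Regularizer | Worst-case error |
|---|---|
| Max backup | $n^{-1/2}\log^{H/2}n$ |
| Profile $t/\log^\sigma(e/t)$, $0<\sigma\le1/2$ | $n^{-1/2}\log^{H(1/2-\sigma)}n$ |
| Tsallis, $1<\alpha\le2$ | $n^{-1/2}$ |

Thus every exponent in $[0,H/2]$ occurs.

The first row answers the optimality question of Anonymous (2026, Appendix I). At remaining depth $d$, Theorem 5 of that paper bounds the probability of a node error above $u$ by $C\exp(-cnu^2/\ell(n)^d)$, uniformly over $\mathfrak M$. Integrating such a bound with a smaller exponent would contradict the first row. Its action-value exponent $d-1$ is also optimal, as one sees by placing a single-action root above the hard instances of horizon $d-1$.

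**Corollary 2 (Exploration threshold).** *Under the assumptions of Theorem 1, the worst-case error is $O(n^{-1/2})$ if and only if $\Phi(g(n)^{-1/2})=O(n^{-1/2})$. For Tsallis regularization with $1<\alpha\le2$ and $\eta_k=k^{-\theta}$,*
$$\sup_{\mathfrak M}\mathbb E|\widehat V_n-V^*_\Omega|\asymp\begin{cases}n^{-1/2},&0\le\theta\le1/\alpha,\\[2pt] n^{-\frac12\left(\frac{\alpha(1-\theta)}{\alpha-1}\right)^H},&1/\alpha<\theta<1.\end{cases}\tag{6}$$

The threshold does not depend on the horizon. For TENTS, the number of uniform selections in $k$ node visits can be cut from order $k/\log k$ to order $\sqrt k$ without changing the rate. Any further polynomial reduction makes the convergence exponent decay geometrically with depth.

### 5.2 VALUE ESTIMATION ON A FIXED INSTANCE

**Theorem 2 (Fixed-instance root error).** *Fix an instance and bounded convex regularizers, which may depend on the node. Let $\omega$ be any function for which (P1) holds, such as $\omega\equiv1$. There is an instance-dependent constant $C$ such that, for all $n\ge1$,*
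$$\frac1n\sum_{t=1}^n\mathbb E|\widehat V_t-V^*_\Omega|\le\frac C{\sqrt n},\qquad \mathbb E\sup_{t\ge n}|\widehat V_t-V^*_\Omega|\le C\,r_1(n).\tag{7}$$
*A single Bernoulli action attains the order $n^{-1/2}$. If (P2) also holds and $R_{\max}\ge R_0$, then on one fixed ladder the second expectation is at least $c\,\Phi(g(n)^{-1/2})$ for all large $n$.*

Under the default schedule, the second bound is $O(\sqrt{\log n/n})$ at every horizon. The remaining logarithm can be necessary even without the supremum over later budgets.

**Proposition 2 (Necessity of the remaining logarithm).** *Use the default schedule, the max backup, and zero bonus. There is a fixed instance with $H=1$, whose bounded terminal noise has history-dependent variance, such that*
$$\limsup_{n\to\infty}\sqrt{n/\log n}\;\mathbb E|\widehat V_n-V^*|>0.$$

This noise is allowed by Assumption 1 of Anonymous (2026). Hence $1/2$ is the smallest exponent valid for all instances covered by that paper's Theorem 2.

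### 5.3 THE UNREGULARIZED OPTIMUM

The log-free rates for MENTS and TENTS concern the regularized target. Estimating $V^*$ requires the regularization to shrink with the budget. We therefore allow a different regularizer for each $n$, held fixed during the run.

**Theorem 3 (Best attainable logarithmic exponent).** *Use the default schedule and let $H\ge3$. Write $\ell=\ell(n)$ and $\mathrm{Err}_n(\Omega)=\sup_{\mathfrak M}\mathbb E|\widehat V_n-V^*|$. The following hold for all sufficiently large $n$.*

*(a) Every regularizer with $|\Omega|\le\Omega_{\max}$ satisfies*
$$\mathrm{Err}_n(\Omega)\ge c\,n^{-1/2}\ell^{H/2-1}\sqrt{\log\ell}.$$
*The constant and the starting budget depend on the regularizer only through $\Omega_{\max}$.*

*(b) Fix $\zeta\in(0,1)$. With zero bonus and $\varepsilon=n^{-1/2}\ell^{H/2-1+\zeta/2}$, the regularizer defined by (4) satisfies*
$$\mathrm{Err}_n(\Omega)\le C_\zeta\,n^{-1/2}\ell^{H/2-1+\zeta}.$$

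*(c) MENTS and TENTS satisfy $\mathrm{Err}_n(\Omega)\ge c\,n^{-1/2}\ell^{H/2}/\log\ell$, uniformly over all temperatures.*

Up to lower-order factors, regularization can therefore save exactly one logarithm over the max backup.

## 6 RELATED WORK AND SCOPE

**Regularized search.** The closest work is Anonymous (2026), which builds on the graph representation of Tran et al. (2026). The sampling rule originates with Xiao et al. (2019) and Dam et al. (2021), and Dam et al. (2024) study the $\alpha$-divergence family. Dam et al. (2021, Theorem 4) state an $n^{-1/2}$ confidence radius, with an added regularization bias, for strongly convex regularizers on trees with current-value backups. We do not use that statement. Painter et al. (2023) use positive action probabilities to obtain exponential bounds for Boltzmann search. Theorem 1 treats sparse policies on graphs and matches its upper bound for each schedule satisfying Assumption 1.

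**Lower bounds from chains.** Coquelin & Munos (2007) and Orseau & Munos (2024) compound a sampling shortage along a deterministic chain to obtain long transient phases for UCT variants. We borrow this mechanism. Our ladders place each rung at its own distance from the regularizer's threshold, and we combine them with Le Cam's two-point method (Tsybakov, 2009). Over a bounded range of gaps, the policy (4) imitates inverse-gap weighting (Abe & Long, 1999).

**Scope.** All results concern fixed horizons and state–depth graphs, and the constants may grow rapidly with $H$. We do not treat bonus coefficients that grow with the budget or regularizers that change during a run. We also leave open whether Proposition 2 holds with independent, identically distributed terminal noise.

## 7 CONCLUSION

The depth-dependent logarithms in regularized graph search are necessary for bounds uniform over instances and regularizers. For regularizers with an entry profile and a sufficiently wide reward range, the recursion (3) gives the worst-case rate and the exploration needed for $n^{-1/2}$ error. On a fixed instance, only the first step of that recursion remains. For the unregularized value under the default schedule with $H\ge3$, tuning the regularizer lowers the logarithmic exponent by at most one, and a mixture of temperatures approaches this limit.

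---

# APPENDIX

Section A proves the moment bounds. Section B proves Proposition 1 and the lower bound in Theorem 1. Sections C and D treat fixed instances and the unregularized value.

## A MOMENT BOUNDS

### A.1 SETUP AND STANDARD TOOLS

Continue the search indefinitely. Since $\sum_k\eta_k=\infty$, the conditional Borel–Cantelli lemma shows that every reachable node and action is sampled infinitely often. Suppressing $v$ where possible, put
$$D_v(k)=\widehat V_{v,k}-V^*_\Omega(v),\qquad X_a(m)=\widehat Q_{v,a,m}-Q^*_\Omega(v,a),\qquad Y_a(r)=\sup_{m\ge r}|X_a(m)|.$$
Define $Y_a^\pm$ likewise from the positive and negative parts of $X_a$. By induction on depth, all errors are bounded by a constant $W$.

Write $Z\preceq u$ if $\|Z\|_p\le C_pu$ for every $1\le p<\infty$. Constants may depend on the class parameters, $\Omega_{\max}$, $c_+$, the schedule, and the profile when one is used. They depend on the instance only in Section C.

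We use three standard facts.

- **(F1)** For conditionally centered variables $Z_i$ with bounded sub-Gaussian proxy, $\sup_{m\ge r}|m^{-1}\sum_{i\le m}Z_i|\preceq r^{-1/2}$. This applies to terminal observations and to fresh samples of $R+\gamma V(w)$ for a fixed bounded $V$ (Anonymous, 2026, Lemmas 2 and 9).
- **(F2)** If adapted indicators $I_k$ have conditional probabilities $q_k$, then $\mathbb P(\sum I_k<\frac12\sum q_k-x)\le e^{-x}$ over any fixed range of indices. Indeed, $\exp(\frac12\sum q_k-\sum I_k)$ is a supermartingale.
- **(F3)** For nonnegative $Z_t$ and a filtration $(\mathcal F_t)$, we have $\|\sum_t\mathbb E[Z_t\mid\mathcal F_t]\|_p\le p\|\sum_tZ_t\|_p$. This is the dual form of Doob's inequality (Burkholder et al., 1972).

The sampling rule (2) gives
$$\pi_{v,k}(a)\ge\frac1K\max\{\eta_k,\ [P_v(\widehat{\mathbf Q}_{v,k-1}+B_v)]_a\}.\tag{8}$$
Put $\underline g=g/(8K)$. For $n\ge K$,
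$$\mathbb P\big(\min_aT_a(n)<\underline g(n)\big)\le Ke^{-\underline g(n)}.\tag{9}$$
If $g(n)<2K$, this follows from initialization. Otherwise each action's sampling probabilities sum to at least $(g(n)-K)/K\ge4\underline g(n)$, and (F2) applies.

Call a nonincreasing function $\psi$ a *rate* if it equals one on $(0,1]$, satisfies $\psi(t)\ge t^{-1/2}$ for $t\ge1$, and is regularly varying with negative index. Regular variation and Karamata's theorem (Bingham et al., 1987) give, for $t\ge1$,
$$\psi(t/2)+\sum_{j\ge0}\psi(2^jt)+\frac1t\int_0^t\psi\le C\psi(t).\tag{10}$$
Each $r_d$, extended by one on $(0,1]$, is a rate with index $-\frac12\min\{1,q\beta\}^d$.

Finally, $\omega(2t)\le C\omega(t)$ for all $t>0$. Thus $\Phi(bt)\le Cb^C\Phi(t)$ for $b\ge1$, and
$$0\le Z\preceq u\quad\Longrightarrow\quad\Phi(Z)\preceq\Phi(u).\tag{11}$$

### A.2 HISTORICAL ACTION VALUES

Call a random set $\mathcal S$ of visit indices of a node *admissible* if the event $\{t\in\mathcal S\}$ is determined by the end of the simulation containing visit $t$.

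**Lemma 1 (Historical transfer).** *Fix a sign and a rate $\psi$. Suppose every successor $w$ of $(v,a)$ satisfies $\sum_{t\in\mathcal S}D_w(t)^\pm\preceq m\psi(m)$ for all $m$ and all admissible $\mathcal S$ with $|\mathcal S|\le m$. Then $Y_a^\pm(r)\preceq\psi(r)$. The hypothesis holds whenever $\sup_{t\ge j}D_w(t)^\pm\preceq\psi(j)$.*

*Proof.* We may take $r$ to be a positive integer. By (1), $X_a(m)$ is a centered fresh average plus $\gamma m^{-1}\sum_{i\le m}D_{w_i}(t_i)$. Fact (F1) controls the fresh average.

Let $\mathcal S_{w,j}$ contain the visits to $w$ made by the first $2^{j+1}r$ selections of $(v,a)$. This set is admissible. For all $m\ge r$, the chosen signed part of the second term is at most
$$\sum_{j\ge0}\frac1{2^jr}\sum_w\sum_{t\in\mathcal S_{w,j}}D_w(t)^\pm.$$
Minkowski's inequality and (10) give the conclusion. For the last claim, use (10) and the pathwise bound $\sum_{t\in\mathcal S}D_w(t)^\pm\le\sum_{j\le m}\sup_{t\ge j}D_w(t)^\pm$. ∎

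### A.3 NODE VALUES

**Lemma 2 (Weighted node transfer).** *Assume (P1), and suppose $Y_a(r)\preceq\psi(r)$ for a rate $\psi$ and every action at $v$. Then*
$$\sup_{k\ge n}|D_v(k)|\preceq\psi(n)+\Phi(\psi(g(n))).$$

*Proof.* By regular variation and boundedness, it suffices to bound the supremum over $k\ge2n$ when $n\ge K$. Set
$$\Lambda=\max_a\{Y_a(T_a(n))+(1+c_+)/T_a(n)\}.\tag{12}$$
Equation (9) gives $\Lambda\preceq\psi(g(n))$. After visit $n$, every score vector, with or without its bonus, lies within $\Lambda$ of $Q^*_\Omega(v,\cdot)$.

Fix $\pi^*\in\partial F_v(Q^*_\Omega(v,\cdot))$. The subgradient inequalities at the true and estimated vectors, together with (P1), give
$$\sup_{k\ge2n}|D_v(k)|\le A\sum_a\pi^*_aY_a(T_a(2n))+AK\Phi(\Lambda).\tag{13}$$

Fix $a$ with $\pi_a^*>0$, and put $\mu=n\pi^*_a/(8AK)$. If $\pi^*_a\le2A\omega(\Lambda)$, its summand is at most $2A\Phi(\Lambda)$.

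Otherwise, (P1) and (8) show that $a$ has sampling probability at least $\pi^*_a/(2AK)$ at each of the visits $n+1,\dots,2n$. These probabilities sum to at least $4\mu$. Hence $T_a(2n)\ge\mu$, unless the exceptional event $\mathcal E_a$ of (F2) with $x=\mu$ occurs. In both cases,
$$\pi^*_aY_a(T_a(2n))\le2A\Phi(\Lambda)+\pi^*_a\big(Y_a(\mu)+W\mathbf 1_{\mathcal E_a}\big).$$
Since $\mathbb P(\mathcal E_a)\le e^{-\mu}$, the last term is $\preceq\pi^*_a\psi(\mu)$. This is at most $C\psi(n)$, because $\mu\psi(\mu)\le\int_0^n\psi\le Cn\psi(n)$. Substitute into (13) and apply (11). ∎

*Proof of the upper bound in Theorem 1.* At a terminal node, (F1) gives $\sup_{k\ge n}|D_v(k)|\preceq r_0(n)$. Lemmas 1 and 2 turn the bound $r_{d-1}$ at remaining depth $d-1$ into
$$r_{d-1}(n)+\Phi(r_{d-1}(g(n)))\le2r_d(n)$$
at remaining depth $d$. Induction reaches the root. ∎

Taking $\omega\equiv1$ gives the following bounds at remaining depth $d$, for every regularizer:
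$$Y_a(m)\preceq g^{\circ(d-1)}(m)^{-1/2},\qquad |D_v(n)|\preceq g^{\circ d}(n)^{-1/2}.\tag{14}$$

### A.4 OVERESTIMATION

An action that raises its node's estimate also attracts samples. The next lemma uses this to bound overestimation at a rate independent of depth.

**Lemma 3 (Overestimation does not compound).** *For every regularizer and every action, $Y^+_a(r)\preceq r^{-1/2}$. At every node, $\sum_{t\in\mathcal S}D_v(t)^+\preceq\sqrt m$ for admissible sets with $|\mathcal S|\le m$.*

*Proof.* The node claim holds at terminals by (F1). If it holds at the children of $v$, Lemma 1 gives the action claim at $v$. It remains to deduce the node claim at $v$.

Put $h_a(j)=X_a(j)^++c_+/j$. For $t\ge K$, let $B$ be the bonus at visit $t+1$, and let $P=P_v(\widehat{\mathbf Q}_{v,t}+B)$. Monotonicity, the subgradient inequality, and (8) give
$$D_v(t)\le\langle P,\widehat{\mathbf Q}_{v,t}+B-Q^*_\Omega(v,\cdot)\rangle\le K\sum_a\pi_{v,t+1}(a)\,h_a(T_a(t)).$$
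The last sum is the conditional mean of $h_{a_{t+1}}(T_{a_{t+1}}(t))$, where $a_{t+1}$ is the action selected at visit $t+1$. Membership of $t$ in $\mathcal S$ is known before that selection. By (F3),
$$\Big\|\sum_{t\in\mathcal S}D_v(t)^+\Big\|_p\le KW+Kp\,\Big\|\sum_{t\in\mathcal S,\,t\ge K}h_{a_{t+1}}(T_{a_{t+1}}(t))\Big\|_p.$$
Each action–count pair appears at most once on the right. The sum is therefore at most $\sum_a\sum_{j\le m}(Y_a^+(j)+c_+/j)$, which is $\preceq\sqrt m$. ∎

## B PROFILES AND WORST-CASE LOWER BOUNDS

### B.1 PROOF OF PROPOSITION 1

For the max backup, $\phi(s)=s^+$, so both conditions are immediate. For the other examples, consider
$$\Omega(\pi)=\sum_a\int_0^{\pi_a}\varrho-\int_0^1\varrho,$$
where $\varrho$ is continuous and strictly increasing, $\varrho(0)=0$, and $\varrho(1)-\varrho(1-p)\le C\varrho(p)$. Let $\chi$ be its inverse, extended by zero to the left and one to the right. Suppose $\chi\asymp\omega$ near zero.

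The unique maximizer is $\pi_a=\chi(z_a-\nu)$, where $\nu$ makes the coordinates sum to one. Let $\nu'$ correspond to $z'$, with $\|z-z'\|_\infty\le t$. If $\nu'<\nu-t$, then $\pi'\ge\pi$ coordinatewise, and so $\pi'=\pi$. Otherwise,
$$\pi'_a\le\chi(z_a-\nu+2t)\le\chi(2(z_a-\nu))+\chi(4t)\le C(\pi_a+\omega(t)).$$
This proves (P1).

For two actions, take $s_*=-\varrho(1)$. For small $t>0$, the slope $p=\phi'(s_*+t)$ solves
$$t=\varrho(p)+\varrho(1)-\varrho(1-p)\le C\varrho(p).$$
Thus $p\ge c\,\omega(t)$, and integration proves (P2).

For Tsallis regularization, take $\varrho(p)=\tau p^{\alpha-1}/(\alpha-1)$ and use $1-(1-p)^{\alpha-1}\le p\le p^{\alpha-1}$. For the logarithmic profile, take $\varrho(p)=\exp(-p^{-1/\sigma})$ on $(0,1/2]$, and extend it by $\varrho(1-p)=2\varrho(1/2)-\varrho(p)$. ∎

### B.2 SAMPLE COUNTS ON A LADDER

**Lemma 4 (Sampling shortage).** *Consider a fair ladder with $J$ rungs. Suppose the right derivatives satisfy $\phi'_+(s_h+\Delta_h)\le\kappa$ for some $\Delta_h\in(0,1]$. For a sufficiently large constant $C$, define*
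$$L_{-1}=n,\qquad L_h=\big\lceil C\big(\Delta_h^{-2}+g(L_{h-1})+\kappa L_{h-1}\big)\big\rceil.$$
*With probability at least $1/2$, the first $n$ simulations draw $\xi$ at most $L_{J-1}$ times.*

*Proof.* By Lemma 3 and Markov's inequality, there are positive integers $m_h=O(\Delta_h^{-2})$ such that, with probability at least $3/4$,
$$Y^+_{v_h,1}(m_h)+c_+/m_h\le\Delta_h\qquad\text{for every }h.$$
After initialization, action 2 has an exact estimate and a nonnegative bonus. On this event, action 1 therefore has regularized probability at most $\kappa$ whenever its count is at least $m_h$.

Let $U_h(k)$ count the selections of action 1, after initialization and within the first $k$ visits to $v_h$, made while its regularized probability is at most $\kappa$. Then $\mathbb EU_h(k)\le g(k)+\kappa k$. With probability at least $3/4$,
$$U_h(L_{h-1})\le4H\big(g(L_{h-1})+\kappa L_{h-1}\big)\qquad\text{for every }h.$$

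Let $N_h$ count the selections of $(v_h,1)$ in $n$ simulations, with $N_{-1}=n$. On the first event, $N_h\le m_h+U_h(N_{h-1})$. On both events, induction gives $N_h\le L_h$. ∎

**Lemma 5 (Two-point bound).** *Suppose two instances differ only in the mean of $\xi$, which is $1/2$ in the first and $1/2+u\le3/4$ in the second. Suppose their targets differ by at least $\delta$, and that the first run draws $\xi$ at most $L$ times with probability at least $1/2$. Then every estimator has expected error at least $\delta e^{-6Lu^2}/32$ on one of them.*

*Proof.* Let $\mathbb P_0,\mathbb P_1$ be the two laws. Let $\mathcal E$ be the event that the estimate is within distance less than $\delta/2$ of the first target. If $\mathbb P_0(\mathcal E)\le3/4$, the first error is at least $\delta/8$.

Otherwise, the event $\mathcal E'=\mathcal E\cap\{\text{at most }L\text{ draws}\}$ has $\mathbb P_0(\mathcal E')\ge1/4$. It depends only on the first $L$ draws and the algorithm's randomness. Under $\mathbb P_1$, the likelihood ratio of these draws has second moment $(1-4u^2)^{-L}\le e^{6Lu^2}$. Cauchy–Schwarz gives $\mathbb P_1(\mathcal E')\ge e^{-6Lu^2}/16$. On $\mathcal E'$, the second error is at least $\delta/2$. ∎

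### B.3 PROOF OF THE LOWER BOUND IN THEOREM 1

Let $J$ attain the maximum in $r_H(n)$. If $J=0$, apply Lemma 5 to a single Bernoulli action, with $L=n$ and $u=\delta=n^{-1/2}$.

Suppose $J\ge1$. Put
$$n_h=g^{\circ h}(n),\qquad\delta_J=n_J^{-1/2},\qquad\delta_h=\Phi(\delta_{h+1})\quad(0\le h<J).$$
Then $\Phi^{\circ h}(\delta_h)=\delta_0=r_H(n)\ge\Phi^{\circ h}(n_h^{-1/2})$. Since $\Phi$ is strictly increasing, $\delta_h^{-2}\le n_h$ for every $h\le J$.

*Step 1: Bound the number of draws.* Take the fair ladder with $s_h=s_*-2\delta_{h+1}$. Lemma 4 applies with $\Delta_h=\delta_{h+1}$ and $\kappa=0$. Concavity gives $g(bt)\le bg(t)$ for $b\ge1$, so induction yields $L_h\le Cn_{h+1}$. In particular, $L_{J-1}\le C\delta_J^{-2}$.

*Step 2: Separate the targets.* Suppose $Q^*_\Omega(v_h,1)$ increases by at least $(2+b)\delta_{h+1}$, where $b\ge1$. By convexity and (P2), $V^*_\Omega(v_h)$ increases by at least
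$$f(b\delta_{h+1})\ge bf(\delta_{h+1})\ge b\delta_h/A.$$
The preceding action value increases by $\gamma$ times as much. Iterating at most $H$ times gives a constant $A'$ such that raising $\mathbb E\xi$ by $u=A'\delta_J$ raises the root value by at least $\delta_0$.

For large $n$, we have $u\le1/4$ and $L_{J-1}u^2\le C$. Lemma 5 gives expected error at least $c\delta_0=c\,r_H(n)$. ∎

*Proof of Corollary 2.* Necessity follows from $r_H\ge r_1$. Sufficiency follows by induction from the recursion for $r_d$ and the doubling property of $\Phi$. For (6), substitute $g(n)\asymp n^{1-\theta}$ and $\Phi(t)=t^{\alpha/(\alpha-1)}$ into (3). ∎

## C FIXED-INSTANCE PROOFS

### C.1 PROOF OF THEOREM 2

We show by induction on remaining depth that
$$\sup_{k\ge n}D_v(k)^-\preceq n^{-1/2}.\tag{15}$$
This holds at terminals. If it holds at the children of $v$, Lemmas 1 and 3 give $Y_a(r)\preceq r^{-1/2}$ at $v$. Write $z^*=Q^*_\Omega(v,\cdot)$.

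*Step 1: Compare nearby policies.* There is $\rho>0$ such that every subgradient $\pi$ at a point within $\rho$ of $z^*$ satisfies $\pi\ge\pi^\circ/2$ for some $\pi^\circ\in\partial F_v(z^*)$.

To see this, suppose there were counterexamples at points tending to $z^*$. A subsequence of these subgradients converges to some $\pi^\circ\in\partial F_v(z^*)$. Its terms eventually dominate $\pi^\circ/2$, a contradiction.

*Step 2: Bound underestimation.* Let $n\ge K$. The variable $\Lambda$ in (12) satisfies $\Lambda\preceq g(n)^{-1/2}$. Since $g$ grows polynomially, $\mathbb P(\Lambda>\rho)$ decays faster than every power of $n$.

On $\{\Lambda\le\rho\}$, apply Step 1 to the regularized policies at visits $n+1,\dots,2n$. Let $\bar\pi\in\partial F_v(z^*)$ be the average of the resulting vectors $\pi^\circ$. By (8), the sampling probabilities of $a$ over these visits sum to at least $n\bar\pi_a/(2K)$. Fact (F2) then gives
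$$\bar\pi_a\le4K\big(T_a(2n)+\sqrt n\big)/n\qquad\text{for all }a,$$
outside an event of probability at most $Ke^{-\sqrt n}$. For $k\ge2n$, the subgradient inequality and monotonicity of $Y_a$ yield
$$-D_v(k)\le\sum_a\bar\pi_aY_a(T_a(2n))\le\frac{4K}n\sum_a\Big(\sum_{j\le2n}Y_a(j)+W\sqrt n\Big).$$
The right side is $\preceq n^{-1/2}$, and so is the contribution of the exceptional events. This proves (15).

The first bound in (7) follows from (15) and Lemma 3 with $\mathcal S=\{1,\dots,n\}$. The second follows from Lemma 2 with $\psi=r_0$.

*Step 3: Prove sharpness.* The claim for a single Bernoulli action is standard. For the other claim, take the fair one-rung ladder with $s_0=s_*$. Let $S_k$ be the centered sum of the first $k$ draws of $\xi$, and put $m=\lceil4g(n)\rceil$. By Donsker's theorem, the event
$$S_k<-\sqrt m\quad(m\le k\le2m),\qquad S_{3m}>\sqrt m$$
has probability bounded away from zero for large $n$.

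Realize the uniform component of (2) with independent coins. With probability at least $3/4$, independently of the draws, it selects action 1 at most $m$ times in $n$ visits.

Suppose both events hold and $\sqrt m>c_+$. The regularized policy excludes action 1 while its count lies in $[m,2m]$, so $T_1(n)\le2m$. The count reaches $3m$ at a later visit. The root error then equals $f(S_{3m}/(3m))\ge c\,\Phi(g(n)^{-1/2})$. ∎

### C.2 PROOF OF PROPOSITION 2

Take $\gamma=1$, $V_{\max}=2$, and two zero-reward actions leading to terminals of mean one. The second terminal is exact. The first returns one plus a noise term, which is a fresh fair sign when the noise is on and zero when it is off.

Let $S_k$ be the sum of the first $k$ noise terms, and put $I_k=\sum_{i\le k}S_i/i$. When action 1 has count $k$, the root error is $I_k^+/k$. We time the noise so that $I_k$ becomes positive near a prescribed simulation.

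*Step 1: Define the noise.* Choose $n_0$ large and $n_{j+1}=\lceil e^{n_j}\rceil$. Stage $j\ge1$ consists of simulations $2n_{j-1}<t\le2n_j$. The noise is on initially and is switched on at the start of each stage. Within a stage, write $n=n_j$, $m=\lfloor g(n)\rfloor$, and $k_1=\lfloor m/4\rfloor$.

Let $t_1$ be the simulation at which action 1 reaches count $k_1$. If $t_1>n/3$, leave the noise on. Uniform exploration makes this an event of probability $o(1)$. Otherwise, set
$$m^*=k_1+\lfloor g(n)-g(t_1)\rfloor\in[0.9m,1.3m],\qquad G_k=I_k+S_k(\mathcal H_{m^*}-\mathcal H_k),$$
where $\mathcal H_k$ is the $k$-th harmonic number. After the first observation $k^\dagger\ge k_1$ with $G_{k^\dagger}\ge0$, switch the noise off for the rest of the stage. This rule uses only the past, so every observation has conditional mean one.

*Step 2: Locate the crossing count.* Consider the walk with the noise left on during the current stage. With probability bounded away from zero,
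$$-2\sqrt m<I_k<-\sqrt m\quad(k_1\le k\le2k_1),\qquad S_{k_1}<0,\qquad S_{2k_1}>10\sqrt m.\tag{16}$$
Indeed, earlier stages change $S_k$ and $I_k$ by only $O(\log^2n)$. The terms $i\le\epsilon m$ contribute $O(\sqrt{\epsilon m})$ to $I_k$ in mean absolute value. Donsker's theorem therefore gives the scaling limit $(\mathsf B(u),\int_0^u\mathsf B(s)\,ds/s)$, with $\mathsf B$ a Brownian motion.

The limiting event has positive probability by the support theorem. For example, a path can reach time $1/4$ slightly below zero with integral near $-3/2$, stay near zero, and then rise above ten just before time $1/2$.

Suppose (16) holds and $t_1\le n/3$. The unswitched walk has $G_{k_1}<0<G_{2k_1}$, and its increments in this range satisfy $|G_k-G_{k-1}|=\mathcal H_{m^*}-\mathcal H_{k-1}\le2$. Hence $0\le G_{k^\dagger}\le2$ and $S_{k^\dagger}\ge\sqrt m/2$. After the switch,
$$I_k=G_{k^\dagger}+S_{k^\dagger}(\mathcal H_k-\mathcal H_{m^*}).\tag{17}$$
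Thus $I_k<0$ for $k_1\le k\le m^*-6\sqrt m$, and $I_k>0$ for $k>m^*$ during the rest of the stage.

*Step 3: Locate the crossing time.* Given the history through $t_1$, the number of uniform selections of action 1 in $(t_1,n\pm m]$ has mean $m^*-k_1\pm\Theta(m/\log n)$ and variance $O(m)$. Action 1 receives no other selections while $I_k<0$. By Chebyshev's inequality, after discarding probability $o(1)$,
$$T_1(n-m)\le m^*-6\sqrt m,\qquad T_1(n+m)>m^*.$$
Action 1 is then greedy. With probability $1-o(1)$, fewer than $m$ of the next $2m$ visits use uniform exploration. Consequently,
$$m^*+m\le T_1(n+3m)\le m^*+4m.$$
By (17), the error at the deterministic budget $n+3m\le2n$ is at least $c/\sqrt m$, with probability bounded away from zero. Since $m\asymp n/\log n$, the proposition follows. ∎

## D PROOF OF THEOREM 3

Throughout this section, $n$ is large and $\ell=\ell(n)$.

### D.1 LOWER BOUNDS

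Let $\sqrt{\ell^H/n}\le\Delta=o(1)$. We first show that the conditions
$$|\phi|\le\Delta\ \text{ on }[-1,0],\qquad\phi'_+(-\Delta)\le2/\ell\tag{18}$$
imply
$$\mathrm{Err}_n(\Omega)\ge\frac\Delta{32}\exp(-Cn\Delta^2/\ell^H).\tag{19}$$

Take the fair ladder with $H$ rungs and $s_h=-2\Delta$. Its deterministic rewards are at most $1/2+3H\Delta\le1$, and action 1 has deterministic reward zero. The value $V^*_\Omega(v_h)$ differs from the reward of action 2 by $|\phi(-2\Delta)|\le\Delta$. Upward induction shows that every unregularized score difference lies in $[-3\Delta,-\Delta]$.

Raising $\mathbb E\xi$ by $u=(3H+1)\gamma^{-H}\Delta$ therefore raises $V^*$ by at least $\gamma^Hu-3H\Delta=\Delta$. Lemma 4, with $\Delta_h=\Delta$ and $\kappa=2/\ell$, gives $L_h\le Cn/\ell^{h+1}$. Lemma 5 proves (19).

We also use the deterministic one-rung instance with rewards $(1+s,1)$, for $s\in[-1,0]$. It has $V^*=1$ and $\widehat V_n=1+\phi(s)$. Hence
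$$\mathrm{Err}_n(\Omega)\ge\sup_{-1\le s\le0}|\phi(s)|.\tag{20}$$

*Part (a).* Take $\Delta=a\sqrt{\ell^H\log\ell/n}$, with $a>0$ small enough that $Ca^2\le1$ in (19). If the supremum in (20) exceeds $\Delta/\ell$, the claim follows. Otherwise, convexity gives
$$\phi'_+(-\Delta)\le\frac{\phi(0)-\phi(-\Delta)}\Delta\le\frac2\ell.$$
Then (18) holds, and (19) gives error at least $\Delta/(32\ell)$.

*Part (c).* Take $\Delta=\sqrt{\ell^H/n}$. At temperature $\tau$, MENTS has $\phi(s)=\tau\log(1+e^{s/\tau})$. For $s\le0$, TENTS has $\phi(s)=((s+\tau)^+)^2/(4\tau)$. If $\tau>\Delta/\log\ell$, apply (20) with $\phi(0)\ge\tau/4$. Otherwise (18) holds, and (19) gives error at least $c\Delta$. ∎

### D.2 UPPER BOUND

Put $y=\ell^{\zeta/2}$, so that $n\varepsilon^2=y^2\ell^{H-2}$. The range bound following (4) and induction on depth give
$$0\le V^*_\Omega-V^*\le C\varepsilon\log\ell,\qquad0\le Q^*_\Omega-Q^*\le C\varepsilon\log\ell.\tag{21}$$

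Suppose an action's estimate is within $u\ge\varepsilon$ of the largest estimate at its node. After initialization, at any visit $k\le n+1$,
$$\pi_{v,k}(a)\ge c\max\{1/\ell,\ \varepsilon/u\}.\tag{22}$$
The bound $c/\ell$ comes from (8), and it suffices when $u>\varepsilon\ell$. When $u\le\varepsilon\ell$, choose $j$ with $u\le\tau_j\le2u$. That softmax component contributes at least $p_j/(eK)\ge\varepsilon/(4eKu)$ to the regularized probability.

*Step 1: Reduce node errors to action errors.* Put $\theta_d=2^d\varepsilon$. At a node $v$ of remaining depth $d\ge1$, define
$$\Gamma_v=\sum_t\big(V^*(v)-\widehat V_{v,t}-\theta_d\big)^+,$$
where the sum covers its visits in the first $n$ simulations. Fix an unregularized optimal action $a^*$, and put
$$x(m)=\big(V^*(v)-\widehat Q_{v,a^*,m}-\theta_{d-1}\big)^+.$$
Set $x(m)=0$ if the $m$-th selection occurs after simulation $n$. Equations (14) and (21) give
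$$x(m)\preceq\sqrt{\ell^{d-1}/m}.\tag{23}$$
For $d\ge2$, the historical backup also gives
$$x(m)\le|Z_m|+\frac1m\sum_w\Gamma_w.\tag{24}$$
Here $w$ ranges over the successors of $(v,a^*)$, and $Z_m$ is the centered average of the first $m$ samples of $R+\gamma V^*(w)$.

Suppose a term of $\Gamma_v$ with $t\ge K$ is positive, and write $x=x(T_{a^*}(t))$. Since $F\ge\max$, every action estimate is below $V^*(v)-\theta_d$. Thus $x>\theta_{d-1}\ge\varepsilon$. Both this term and the estimated gap of $a^*$ are at most $x+\theta_{d-1}\le2x$. By (22), the term is at most
$$C\,\pi_{v,t+1}(a^*)\min\{\ell x,\ x^2/\varepsilon\}.$$
Each count of $a^*$ precedes exactly one further selection of $a^*$. Fact (F3) therefore gives
$$\|\Gamma_v\|_p\le C+C_p\sum_{m\le n}\big\|\min\{\ell x(m),\ x(m)^2/\varepsilon\}\big\|_p.\tag{25}$$

*Step 2: Induct on depth.* We claim that
$$\Gamma_v\preceq b_d:=\ell^{d-1}(\log\ell)/\varepsilon.\tag{26}$$
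Split the sum in (25) at a count $m_d$. Use the first entry of the minimum below $m_d$ and the second above it.

For $d=1$, take $m_1=(\varepsilon\ell)^{-2}$. Since $n/m_1=y^2\ell^H$, equation (23) bounds the sum by
$$C_p\big(\ell\sqrt{m_1}+\varepsilon^{-1}\log(n/m_1)\big)\le C_pb_1.$$
For $d\ge2$, take $m_d=b_{d-1}/(\varepsilon\ell)\ge m_1$. Equation (24) and the induction hypothesis give $x(m)\preceq m^{-1/2}+b_{d-1}/m$. Together with (23), this bounds the sum by
$$C_p\Big(\ell\sqrt{\ell^{d-1}m_d}+b_1+\frac{b_{d-1}^2}{\varepsilon m_d}\Big)\le C_pb_d.$$
This proves (26).

*Step 3: Control the final root estimate.* Put $m_0=\underline g(\lfloor n/2\rfloor)\asymp n/\ell$. Since $H\ge3$, we have $m_0^{-1/2}\le C\varepsilon/y$. Also $b_{H-1}=n\varepsilon(\log\ell)/y^2$.

Apply (9), (F1), Lemma 3, and (26), using Markov's inequality with a sufficiently high fixed moment. Outside an event of probability $O(\ell^{-2})$, the root satisfies
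$$\min_aT_a(\lfloor n/2\rfloor)\ge m_0,\quad\max_aY_a^+(m_0)\le\varepsilon,\quad\sup_{m\ge m_0}|Z_m|\le\varepsilon,\quad\sum_w\Gamma_w\le\frac{n\varepsilon}y.$$

During the second half of the run, every action estimate is then at most $V^*+C\varepsilon\log\ell$. By (24), the estimate of $a^*$ at count $T$ is at least
$$V^*-C\varepsilon-\frac{n\varepsilon}{yT}.\tag{27}$$
While $T\le n/y$, equation (22) gives $a^*$ sampling probability at least $cyT/(n\log\ell)$.

Divide the second half into blocks of length $\lceil C'n(\log\ell)/y\rceil$, with $C'$ large. Suppose a block starts at count $T\ge m_0$ and the count stays below $n/y$. The sampling probabilities of $a^*$ in that block then sum to at least $4T$. By (F2), the count doubles, outside an event of probability at most $e^{-m_0}$.

After $O(\log\ell)$ blocks, the count has reached $n/y$. These blocks take $O(n(\log\ell)^2/y)=o(n)$ simulations. Equation (27) and the range bound for $F$ now give
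$$|\widehat V_n-V^*|\le C\varepsilon\log\ell$$
outside an event of probability $O(\ell^{-2})$.

By (14) and (21), $\|\widehat V_n-V^*\|_2\le C\sqrt{\ell^H/n}$. Cauchy–Schwarz bounds the exceptional event's contribution by $C\sqrt{\ell^{H-2}/n}$. The expected error is therefore at most $C\varepsilon\log\ell\le C_\zeta\,n^{-1/2}\ell^{H/2-1+\zeta}$, uniformly over $\mathfrak M$. ∎
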